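# Convex Paths and a Hirsch-Type Bound for the Pareto Solution Set in Convex Piecewise Linear Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For a cone-convex piecewise linear multiobjective problem with a finite-dimensional image space and a pointed polyhedral ordering cone, any two Pareto solutions are shown to be joined by a polygonal path of Pareto solutions along which the objective is still cone-convex. If the upper image has $N\ge1$ facets, then $N$ segments suffice. Piecewise linearity cannot be dropped. As a consequence, the graph diameter of a pointed $d$-dimensional polyhedron with $n$ facets is at most $n-d$ times the largest diameter of its bounded faces. Hence the polynomial Hirsch conjecture for polytopes is equivalent to the one for all pointed polyhedra, and it holds for unbounded polyhedra with 0/1 vertices.

**Keywords** Piecewise linear functions · Pareto solution sets · Connectedness by line segments · Non-revisiting paths · Diameters of polyhedra

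## 1 Introduction

Let $X$ and $Y$ be normed spaces with $\dim Y<\infty$. A *polyhedron* is an intersection of finitely many closed half-spaces. A mapping $f:X\to Y$ is *piecewise linear* iff $X$ is covered by finitely many polyhedra, on each of which $f$ agrees with a continuous affine mapping.

Let $C\subset Y$ be a closed convex cone which is *pointed*, that is, $C\cap(-C)=\{0\}$. We write $y\le y'$ iff $y'-y\in C$. The *efficient set* $E(A)$ of $A\subset Y$ consists of the minimal points of $A$ for this order. A mapping $g$ from a convex set into $Y$ is a *$C$-function* iff
$$g((1-t)a+tb)\le(1-t)g(a)+tg(b)$$
for all $a,b$ in that set and all $t\in[0,1]$. For $C=\mathbb R^m_+$, this says that every component of $g$ is convex.

We study the problem
$$\text{(P)}\qquad \min\nolimits_C f(x),\qquad\text{s.t.}\quad x\in D.$$
Unless stated otherwise, $D\subset X$ is a nonempty polyhedron, $C$ is pointed and polyhedral, and $f$ is piecewise linear and a $C$-function on $D$. The *Pareto solution set* is $S:=\{x\in D:f(x)\in E(f(D))\}$, and the *upper image* is $P:=f(D)+C$. The set $P$ is a polyhedron [1, proof of Theorem 2.2]. Putting $E:=E(P)$, we get from pointedness that
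$$E=f(S),\qquad S=D\cap f^{-1}(E).\tag{1}$$
Without pointedness, $S$ may be disconnected: take $f=\mathrm{id}$, $C=\{0\}\times\mathbb R$ and $D=\{x\in\mathbb R^2:|x_1|+|x_2|\le1\}$.

Extending the theorem of Arrow, Barankin and Blackwell [2], Yang and Yen [1, Theorem 2.2] proved that any two points of $S$ are joined by a polygonal path in $S$. Related structure or connectedness theorems cover weak Pareto solutions [3], discontinuous objectives [4], locally convex spaces [5], piecewise linear constraints [6] and convex polynomial data [7]. The connectedness results are qualitative. They do not describe how the objective behaves along the path. The only evident bound on the number of segments is the number of maximal efficient faces of $P$, which can be exponential in the number of facets.

There are thus two ways of moving between Pareto solutions $u$ and $\tilde u$. On the segment $[u,\tilde u]$ the objective is a $C$-function, but efficiency may be lost. On the path of [1] efficiency is kept, but convexity may be lost. We ask whether one path can have both properties. Call a continuous mapping $x:[0,1]\to S$ a *convex Pareto path* iff $f\circ x$ is a $C$-function.

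This paper shows that any two Pareto solutions are joined by a polygonal convex Pareto path. The image of such a path cannot return to a facet of $P$ that it has left. If $P$ has dimension $m$ and $N$ facets, it follows that solutions mapped to distinct vertices of $P$ are joined in $S$ by at most $N-m$ segments. This bound is attained.

The quantity $N-m$ is the one in the Hirsch conjecture on edge paths. That conjecture is false for unbounded polyhedra [8] and for polytopes [9]. Its polynomial version asks for a diameter bound that is polynomial in the dimension and the number of facets; see [10, 11]. A bound for polytopes does not pass to unbounded polyhedra by truncation, since the new facet creates shortcuts. Our result gives this transfer, at the cost of one linear factor. We have not found such a transfer in the literature; a conditional one for circuit diameters is given in [12]. We also obtain a polynomial bound for unbounded polyhedra with 0/1 vertices. Black [13] notes that Naddef's argument for 0/1 polytopes [14] breaks down for this class.

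The closest precedent for our existence theorem is in metric geometry. The injective hull of a finite metric space $(V,d)$ is the efficient set of $\{y\in\mathbb R^V:y_i+y_j\ge d(i,j)\ \forall i,j\}$. For these particular polyhedra, the straight geodesics of Descombes and Lang [15] are convex Pareto paths. We borrow from [15] the plan of obtaining discrete convexity first and then passing to a limit; see also the fixed point construction of Basso [16]. Those constructions rely on nonexpansive midpoint maps. We use instead Brouwer's theorem and a strictly convex scalarization, a device familiar from the topological study of efficient sets [17]. The idea of deriving the non-revisiting property from convexity along a geodesic was used by Adiprasito and Benedetti [18] for flag complexes. As in [1], we work in the image space and then lift to $X$.

In Sect. 2 we construct convex Pareto paths and show that they need not exist without piecewise linearity. In Sect. 3 we count their segments and derive the diameter bounds.

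## 2 Convex Paths in the Pareto Solution Set

### 2.1 General Convex Case

In the first theorem, neither the set nor the cone has to be polyhedral.

**Theorem 2.1** *Let $C\subset Y$ be a pointed closed convex cone, let $A\subset Y$ be closed and convex, and let $v,\tilde v\in E(A)$. Then there is a continuous $C$-function $\gamma:[0,1]\to\operatorname{cl}E(A)$ with $\gamma(0)=v$ and $\gamma(1)=\tilde v$.*

*Proof* We may assume that the norm of $Y$ comes from an inner product. Since $C$ is closed and pointed, the dual cone $C^*:=\{w:\langle w,c\rangle\ge0\ \forall c\in C\}$ has nonempty interior. Put
$$K:=A\cap([v,\tilde v]-C).$$
This set is closed and convex, and it contains $v$ and $\tilde v$. A nonzero recession direction $h$ of $K$ would lie in $-C$, and then $v+h\in A$ would contradict $v\in E(A)$. Hence $K$ is compact. If $z\in K$, $z'\in A$ and $z'\le z$, then $z'\in K$. Therefore $E(K)\subset E(A)$.

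Let $\rho(y)$ be the distance from $y$ to $-C$. The function $\rho$ is convex and continuous, and $y'\le y$ implies $\rho(y')\le\rho(y)$.

**Claim 2.1** *There is a constant $\kappa$ such that, for each $\varepsilon>0$, some continuous mapping $R_\varepsilon:K\to E(K)$ satisfies*
$$\rho(R_\varepsilon(y)-y)\le\kappa\varepsilon\qquad\forall y\in K.\tag{2}$$

Choose $a\in Y$ with $K+a\subset\operatorname{int}C^*$. Let $\varphi(z):=\|z+a\|^2$ and $\kappa:=\max_K\varphi$. For distinct $z,z'\in K$ with $z'\le z$, we have
$$\varphi(z)-\varphi(z')=\langle z-z',(z+a)+(z'+a)\rangle>0.\tag{3}$$
Define
$$R_\varepsilon(y):=\operatorname*{argmin}_{z\in K}\ [\rho(z-y)+\varepsilon\varphi(z)].$$
The minimizer is unique by strict convexity. It depends continuously on $y$, because it is unique, $K$ is compact, and the minimized function is jointly continuous. By (3) and the monotonicity of $\rho$, it belongs to $E(K)$. Comparing with $z=y$ gives (2).

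**Claim 2.2** *For each $n\ge2$ there are $y_0=v,y_1,\dots,y_n=\tilde v$ in $K\cap\operatorname{cl}E(A)$ such that*
$$y_j\le\tfrac12(y_{j-1}+y_{j+1}),\qquad j=1,\dots,n-1.\tag{4}$$

Keep $y_0=v$ and $y_n=\tilde v$ fixed, and consider the continuous self-mapping of $K^{n-1}$ given by
$$(y_j)_{j=1}^{n-1}\longmapsto\Big(R_\varepsilon\big(\tfrac12(y_{j-1}+y_{j+1})\big)\Big)_{j=1}^{n-1}.$$
By Brouwer's theorem it has a fixed point $(y_j^\varepsilon)$. Each $y_j^\varepsilon$ lies in $E(A)$, and (2) yields
$$\rho\big(y_j^\varepsilon-\tfrac12(y_{j-1}^\varepsilon+y_{j+1}^\varepsilon)\big)\le\kappa\varepsilon.$$
Any cluster point of these fixed points as $\varepsilon\downarrow0$ has the required properties.

Now let $\gamma_n:[0,1]\to K$ be the piecewise linear interpolation with $\gamma_n(j/n)=y_j$. By (4), $\langle w,\gamma_n(\cdot)\rangle$ is convex for every $w\in C^*$. Since $C^{**}=C$, each $\gamma_n$ is a $C$-function.

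For fixed $w$, these convex functions are bounded uniformly in $n$. They are therefore equi-Lipschitz on each compact subinterval of $]0,1[$. As $C^*$ spans $Y$, the same holds for the mappings $\gamma_n$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $]0,1[$. It also converges at $0$ and $1$, where the values are fixed.

The limit $\gamma:[0,1]\to K$ is a $C$-function and is continuous on $]0,1[$. For $0<t<1$ we have, along the subsequence,
$$\gamma(t)=\lim\gamma_n(\lfloor nt\rfloor/n)\in\operatorname{cl}E(A).$$

It remains to check continuity at the endpoints. Since $\gamma(t)\le(1-t)v+t\tilde v$, every cluster point $z$ of $\gamma(t)$ as $t\downarrow0$ satisfies $z\in A$ and $z\le v$. Thus $z=v$, and compactness of $K$ gives $\gamma(t)\to v$. The same argument applies at $t=1$. □

### 2.2 Piecewise Linear Case

We return to the standing assumptions on (P).

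**Theorem 2.2** *Any two Pareto solutions of* (P) *are joined by a piecewise linear convex Pareto path.*

For the standard facts about faces used below, see [19, Chap. 8]. Faces are taken to be nonempty, and $P$ is a face of itself. Let $H_1,\dots,H_N$ be the facets of $P$. There are affine functions $s_1,\dots,s_N$ such that
$$P=\{y\in\operatorname{aff}P:s_i(y)\ge0\ \forall i\},\qquad H_i=\{y\in P:s_i(y)=0\}.$$
Every face is the intersection of $P$ with the facets containing it. The smallest face containing $y\in P$ is denoted by $F(y)$; it has $y$ in its relative interior. A face is *efficient* iff it is contained in $E$.

We need three lemmas, of which the first is well known.

**Lemma 2.1** *If $y\in E$, then $F(y)$ is efficient. In particular, $E$ is closed.*

*Proof* Let $y'\in F(y)$, $c\in C$ and $y'-c\in P$. Write $y=\lambda y'+(1-\lambda)y''$ with $y''\in F(y)$ and $0<\lambda<1$. Then $y-\lambda c\in P$, so $c=0$. Thus $y'\in E$. It follows that $E$ is a finite union of faces. □

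**Lemma 2.2** *Let $\gamma:[0,1]\to E$ be a continuous $C$-function.*

(a) *If $\gamma(a)$ and $\gamma(b)$ lie in a common efficient face, then $\gamma$ is affine on $[a,b]$.*

(b) *For every face $F$ of $P$, the set $\gamma^{-1}(F)$ is empty or a closed interval, possibly a point.*

(c) *$\gamma$ is piecewise linear.*

*Proof* (a) For $\lambda\in[0,1]$ we have
$$\gamma((1-\lambda)a+\lambda b)\le(1-\lambda)\gamma(a)+\lambda\gamma(b).$$
The left side is in $P$ and the right side is in $E$, so they are equal.

(b) Since $P+C\subset P$, the linear part of $s_i$ is nonnegative on $C$. Hence $s_i\circ\gamma$ is convex, continuous and nonnegative. Its zero set
$$J_i:=\gamma^{-1}(H_i)\tag{5}$$
is closed and convex. The set $\gamma^{-1}(F)$ is the intersection of $[0,1]$ with some of the $J_i$.

(c) The endpoints of the nonempty $J_i$ divide $[0,1]$ into finitely many intervals. In the interior of each of them, the set of facets containing $\gamma(t)$ is constant, and so is $F(\gamma(t))$. This face is efficient by Lemma 2.1. By continuity it contains the images of the two endpoints, so (a) applies. □

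**Lemma 2.3** *Let $0=t_0<\dots<t_L=1$, and let $\gamma:[0,1]\to E$ be affine on each $[t_{j-1},t_j]$. Let $u,\tilde u\in S$ satisfy $f(u)=\gamma(0)$ and $f(\tilde u)=\gamma(1)$. Then there is a path $x:[0,1]\to S$ from $u$ to $\tilde u$, affine on the same intervals, with $f\circ x=\gamma$.*

*Proof* By (1), choose $x(t_j)\in D$ with $f(x(t_j))=\gamma(t_j)$, taking $x(0)=u$ and $x(1)=\tilde u$. Interpolate linearly. As $f$ is a $C$-function on $D$, we get $f(x(t))\le\gamma(t)$. Since $\gamma(t)\in E$, equality holds and $x(t)\in S$. □

*Proof of Theorem 2.2* Let $u,\tilde u\in S$. Apply Theorem 2.1 to $A=P$, $v=f(u)$ and $\tilde v=f(\tilde u)$. The resulting path lies in $E$ by Lemma 2.1, and it is piecewise linear by Lemma 2.2. Lemma 2.3 lifts it to $S$. □

A continuous convex function $h$ on $[0,1]$ has total variation $h(0)+h(1)-2\min h$. This gives an estimate that does not involve the dimensions or the number of linear pieces.

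**Corollary 2.1** *Let $Y=\mathbb R^m$ and $C=\mathbb R^m_+$. Any $u,\tilde u\in S$ are joined by a polygonal path in $S$ along which every objective $f_i$ is first nonincreasing and then nondecreasing, with total variation at most*
$$f_i(u)+f_i(\tilde u)-2\inf\nolimits_Sf_i.$$

**Example 2.1** Let $f$ be the identity of $\mathbb R^3$, let $C=\mathbb R^3_+$, and let $D$ be the triangle with vertices $u=(0,3,1)$, $p=(1,1,0)$ and $\tilde u=(3,0,1)$. Since $p$ dominates $\frac12(u+\tilde u)$, we have $S\subset[u,p]\cup[p,\tilde u]$. These two edges are the sets of minimizers of $2y_1+y_2$ and of $y_1+2y_2$, and each consists of mutually incomparable points. So the inclusion is an equality.

Every path in $S$ from $u$ to $\tilde u$ passes through $p$. Hence the objectives cannot all be monotone along it, and the bound of Corollary 2.1 is attained for every $i$.

Theorem 2.2 can fail as soon as one convex objective is not piecewise linear.

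**Example 2.2** Write $\alpha_+:=\max\{\alpha,0\}$. Let
$$D:=\{(s,q,z)\in\mathbb R^3:0\le s\le6,\ -3\le q\le1,\ -s\le z\le2\},$$
$$g_1:=4-s-q,\qquad g_2:=2s-7-q-z,\qquad g_3:=s-2-z,$$
$$\theta(\alpha,\beta):=\sqrt{\alpha_+^2+\beta^2}-\beta,\qquad\psi:=\theta\big(q,\ s+\min\{z,0\}\big).$$
The function $\theta$ is convex and positively homogeneous. It is nondecreasing in $\alpha$ and nonincreasing in $\beta$, and it is strictly decreasing in $\beta$ when $\alpha>0$. Hence $\psi$ is convex. Also, $\psi=0$ at every point of $D$ with $q\le0$. Take $C=\mathbb R^8_+$ and
$$f:=\big(s,\,-s,\,q,\,z,\,(g_1)_+,\,(g_2)_+,\,(g_3)_+,\,\psi\big).$$

The points $u=(0,0,0)$ and $\tilde u=(6,1,2)$ are Pareto solutions. Indeed, for $x\in D$, the inequality $f(x)\le f(u)$ forces $s=z=0$, $q\le0$ and $g_1\le4$, so $x=u$. Similarly, $f(x)\le f(\tilde u)$ forces $s=6$, $q\le1$, $z\le2$ and $g_2\le2$, so $x=\tilde u$.

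Suppose that a convex Pareto path $x(t)=(s(t),q(t),z(t))$ joins $u$ to $\tilde u$, and rescale its parameter interval to $[0,6]$. Then $s(t)=t$, and $q$ and $z$ are convex.

The functions $G_i:=g_i\circ x$ are concave. Their values at $t=0$ and $t=6$ are $(4,-3)$, $(-7,2)$ and $(-2,2)$, respectively. So each $G_i$ has exactly one zero $t_i\in\,]0,6[$. Where $G_i\ge0$, it is also convex, hence affine. Therefore
$$q\text{ is affine on }[0,t_1]\text{ and on }[t_2,6],\qquad z\text{ is affine on }[t_3,6].$$
If $G_1(t)<0$ and $G_2(t)<0$, then $q(t)>-2$, and a small decrease of $q$ gives a feasible point dominating $x(t)$. Thus $t_2\le t_1$.

Write $q(t)=\sigma t$ on $[0,t_1]$. Convexity gives $q(t)\le t/6$, and $t_1<6$. Hence
$$t_1=\frac4{1+\sigma}>3,\qquad-\frac13<\sigma\le\frac16.\tag{6}$$
From $-t\le z(t)\le t/3$ and $z(t_3)=t_3-2$ we get $1\le t_3\le3$. The slope of $z$ on $[t_3,6]$ is $(4-t_3)/(6-t_3)\le3/5$, so $z>0$ on $[3,6]$. Then $G_2(3)=-1-3\sigma-z(3)<0$, so $t_2>3$. Consequently,
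$$G_2(t)<0,\quad G_3(t)<0,\quad q(t)=\sigma t\qquad\forall t\in\,]0,t_3[.\tag{7}$$

*Case 1: $\sigma\le0$.* By (7), on $]0,t_3[$ a small feasible decrease of $z$ changes no other objective. Efficiency forces $z(t)=-t$ there. Thus $t_3=1$ and $z(t)=(3t-8)/5$ on $[1,6]$. If $t_2<t_1$, then $q$ would be affine on $[0,6]$ and $\sigma$ would equal $1/6$. So $t_2=t_1$, and
$$0=G_2(t_1)-G_1(t_1)=3t_1-11-z(t_1).$$
This gives $t_1=47/12<4$, whereas (6) gives $t_1\ge4$.

*Case 2: $\sigma>0$.* The function $\psi\circ x$ is convex and vanishes at $0$, so $\psi(x(t))/t$ is nondecreasing. Since $z(t_1)>0$, we obtain
$$\theta\big(\sigma,\ 1+\min\{z(t),0\}/t\big)\le\theta(\sigma,1)\qquad\forall t\in\,]0,t_1].$$
Hence $z\ge0$ on $[0,t_1]$. By (7), a positive value of $z$ on $]0,t_3[$ could be decreased without changing any other objective. So $z=0$ there, $t_3=2$, and $z(t)=(t-2)/2$ on $[2,6]$. Now $t_2\le t_1$ yields
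$$0\le G_2(t_1)-G_1(t_1)=\tfrac52(t_1-4),$$
whereas (6) gives $t_1<4$.

Thus no convex Pareto path joins $u$ to $\tilde u$, polygonal or not. Since $f$ has a linear left inverse, the set $A=f(D)+C$ also shows that the closure in Theorem 2.1 cannot be omitted.

## 3 A Hirsch-Type Bound

### 3.1 Number of Line Segments

Let $r$ be the dimension of $P$ minus the dimension of its lineality space. The minimal faces of $P$ are pairwise disjoint, and each lies in at least $r$ facets. If $P$ has a vertex, then $r=\dim P$ and the minimal faces are the vertices.

**Theorem 3.1** *Let the upper image of* (P) *have $N$ facets, and let $u,\tilde u\in S$.*

(a) *Some convex Pareto path from $u$ to $\tilde u$ has at most $\max\{1,N\}$ segments.*

(b) *If $f(u)$ and $f(\tilde u)$ lie in distinct minimal faces of $P$, then some convex Pareto path from $u$ to $\tilde u$ has at most $N-r$ segments.*

(c) *Some polygonal path in $S$ from $u$ to $\tilde u$, not necessarily a convex Pareto path, has at most $N-r+2$ segments.*

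*Proof* By Theorem 2.2 there is a piecewise linear $C$-function $\gamma:[0,1]\to E$ from $f(u)$ to $f(\tilde u)$. Choose $0=t_0<\dots<t_L=1$, with $L$ as small as possible, such that $\gamma$ is affine on each $[t_{j-1},t_j]$. By Lemma 2.3, for (a) and (b) it suffices to bound $L$.

Put
$$F_j:=F\big(\gamma(\tfrac12(t_{j-1}+t_j))\big)\quad(1\le j\le L),\qquad F_{L+1}:=F(\gamma(1)).$$
These faces are efficient, and $\gamma([t_{j-1},t_j])\subset F_j$ for $j\le L$. Let $J_i$ be as in (5).

**Claim 3.1** *If $1\le j\le L$ and $\gamma(t_{j-1})\notin F_{j+1}$, then $\min J_i=t_j$ for some facet $H_i$.*

Some facet $H_i$ contains $F_{j+1}$ but not $\gamma(t_{j-1})$. The function $s_i\circ\gamma$ is affine on $[t_{j-1},t_j]$, positive at $t_{j-1}$ and zero at $t_j$. So $J_i$ contains $t_j$ and misses $[t_{j-1},t_j[$. As $J_i$ is an interval, the claim follows.

(a) For $1\le j<L$ the hypothesis of Claim 3.1 holds. Otherwise Lemma 2.2(a) would make $\gamma$ affine on $[t_{j-1},t_{j+1}]$, contrary to the choice of $L$. We thus obtain $L-1$ distinct facets, none of which contains $\gamma(0)$.

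If some facet contains $\gamma(0)$, then $L\le N$. If none does, then $P=F(\gamma(0))$ is efficient, and $L=1$ by Lemma 2.2(a).

(b) Now $F_{L+1}$ is a minimal face. We check the hypothesis of Claim 3.1 for $j=L$. For $L=1$ it holds by assumption. Suppose that $L\ge2$ and $\gamma(t_{L-1})\in F_{L+1}$. Then $F_{L-1}$ meets the minimal face $F_{L+1}$, and hence contains it. So $\gamma(t_{L-2})$ and $\gamma(1)$ both lie in $F_{L-1}$, and $\gamma$ is affine on $[t_{L-2},1]$. This contradicts the choice of $L$.

Hence $L$ distinct facets miss $\gamma(0)$. At least $r$ facets contain $\gamma(0)$, so $L\le N-r$.

(c) Choose points $v_1$ and $\tilde v_1$ in minimal faces contained in $F(f(u))$ and $F(f(\tilde u))$, respectively. If these minimal faces coincide, take $v_1=\tilde v_1$. By Lemma 2.1, the segments $[f(u),v_1]$ and $[\tilde v_1,f(\tilde u)]$ lie in $E$. By the proof of (b), at most $N-r$ further segments in $E$ join $v_1$ to $\tilde v_1$. Apply Lemma 2.3 to the concatenated path. □

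**Example 3.1** Let $N>m\ge2$. Let $B\subset\mathbb R^2$ be the epigraph of a strictly decreasing convex function on $\mathbb R$ with exactly $N-m+2$ linear pieces. Take $f=\mathrm{id}$, $C=\mathbb R^m_+$ and $D=B\times\mathbb R^{m-2}_+$.

Then $P=D$ has $N$ facets, $r=m$, and $S=(\operatorname{bd}B)\times\{0\}$ is a broken line. Joining its first and last vertices takes $N-m$ segments. Joining relative interior points of its two unbounded pieces takes $N-m+2$ segments. Thus (b) and (c) are sharp for all such $N$ and $m$, and (a) is sharp for $m=2$.

It matters that $N$ counts the facets of the upper image. There is no polynomial bound in terms of the number of constraints defining $D$, even for two linear objectives, because a parametric linear program can have exponentially many breakpoints [20].

### 3.2 Diameters of Unbounded Polyhedra

A polyhedron in a finite-dimensional space is *pointed* iff it has a vertex. For such a polyhedron $Q$, let $\operatorname{diam}Q$ be the diameter of the graph formed by its vertices and bounded edges.

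**Theorem 3.2** (a) *Suppose that the upper image $P$ of* (P) *is pointed and has $N$ facets. Let $\delta$ be the largest graph diameter of an efficient face. Then any two efficient vertices of $P$ are joined by a path of at most $(N-\dim P)\delta$ efficient edges.*

(b) *Every pointed $d$-dimensional polyhedron $Q$ with $n$ facets satisfies*
$$\operatorname{diam}Q\le(n-d)\max\{\operatorname{diam}F:F\text{ is a bounded face of }Q\}.\tag{8}$$

*Proof* (a) Let $v\ne\tilde v$ be efficient vertices. The proof of Theorem 3.1(b) gives efficient faces $F_1,\dots,F_L$ with
$$L\le N-\dim P,\qquad v\in F_1,\qquad\tilde v\in F_L,\qquad F_j\cap F_{j+1}\ne\emptyset\quad(1\le j<L).$$
Each $F_j\cap F_{j+1}$ is a face of $P$, so it contains a vertex $v_j$. Put $v_0=v$ and $v_L=\tilde v$. For each $j$, join $v_{j-1}$ to $v_j$ by at most $\delta$ edges of $F_j$.

(b) Take $f=\mathrm{id}$ and $D=Q$, and let $C$ be the recession cone of $Q$. This cone is pointed and polyhedral, and $P=Q$.

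Every vertex $v$ is efficient. Indeed, if $c\in C$ and $v-c\in Q$, then $v$ is the midpoint of $v-c$ and $v+c\in Q$, so $c=0$. Every efficient face is bounded, since an unbounded face contains points $y$ and $y+c$ with $c\in C\setminus\{0\}$. So (8) follows from (a). □

Equality holds in (8) for the polyhedra of Example 3.1.

Let $\Delta(d,n)$ be the largest diameter of a pointed $d$-dimensional polyhedron with at most $n$ facets. Let $\Delta_b(d,n)$ be the corresponding maximum over polytopes. We combine (8) with three known results, in the first two of which $k>j\ge1$:

- $\Delta_b(j,k)\le\Delta_b(j+1,k+1)$, by the wedge construction of Klee and Walkup [8];
- $\Delta(j,k)\le(k-j)^{\log_2j}$, by Todd [21];
- a polytope with 0/1 vertices has diameter at most its dimension, by Naddef [14].

**Theorem 3.3** *For $n>d\ge1$,*
$$\Delta_b(d,n)\le\Delta(d,n)\le(n-d)\,\Delta_b(d,n).\tag{9}$$
*In particular, $\Delta$ is bounded by a polynomial in $d$ and $n$ if and only if $\Delta_b$ is.*

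*Moreover, let $Q$ be a pointed $d$-dimensional polyhedron with $n$ facets, whose bounded faces have dimension at most $e$, where $1\le e\le d$. Then*
$$\operatorname{diam}Q\le(n-d)^{1+\log_2e}.\tag{10}$$
*If, in addition, all vertices of $Q$ have coordinates in $\{0,1\}$, then*
$$\operatorname{diam}Q\le(n-d)e\le(n-d)d.\tag{11}$$

*Proof* The first inequality in (9) is trivial. Let $Q$ be a pointed $d$-dimensional polyhedron with at most $n$ facets, and let $F$ be a bounded face of dimension $j\ge1$. At least $d-j$ facets of $Q$ contain $F$, and each facet of $F$ is the intersection of $F$ with one of the remaining facets. So $F$ has at most $n-d+j$ facets, and
$$\operatorname{diam}F\le\Delta_b(j,n-d+j).$$
The right side is at most $\Delta_b(d,n)$ by the wedge inequality, and at most $(n-d)^{\log_2j}$ by Todd's bound. If $Q$ has 0/1 vertices, then so does $F$, and $\operatorname{diam}F\le j$. Inserting these three estimates into (8) gives (9), (10) and (11). □

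For comparison, Eppstein and Löffler [22] proved that a polyhedron as in (10) has $O(n^e)$ vertices for fixed $e$, which bounds its diameter by the same quantity. Estimate (10) lowers the exponent to $1+\log_2e$. By (9), an unbounded counterexample to the polynomial Hirsch conjecture would yield a bounded one, and by (8) the latter could be found among the bounded faces of the former.
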